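\documentclass[a4paper,conference,onecolumn]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cov}{cov}

\begin{document}
\title{Parallel MIMO Gaussian Channels With a Multicasting State-Cognitive Helper: The Capacity Region for Any Number of Links Under Strong States and Strong Transmitters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study $K$ parallel MIMO Gaussian links corrupted by correlated Gaussian states. Only a common multi-antenna helper knows the states, and it knows them noncausally. The helper may also send a message of its own to every subset of the receivers. We determine the capacity region for every $K$ under two conditions: the smallest eigenvalue of the state covariance exceeds an explicit finite threshold, and each transmitter is either silent or above an explicit power threshold. Linear state cancellation combined with successive dirty paper coding is then optimal. For two scalar links this confirms a conjecture of Dikshtein, Duan, Liang and Shamai. With all transmitters silent it gives, above the same state threshold, the capacity region of the $K$-receiver MIMO dirty paper broadcast channel with all $2^K-1$ messages. For scalar links with unit gains, both thresholds are of the right order. The converse rests on a new dimension-free entropy inequality for the sum of a Gaussian vector and a vector that may depend on it arbitrarily.
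\end{abstract}

\section{Introduction}
Several transmitter--receiver pairs use separate channels, and each channel is disturbed by an additive state that neither end knows. A helper, heard by all receivers, knows every state sequence in advance but does not know the transmitters' messages. An example is a central unit that knows the downlink signals of several base stations and uses an antenna array to protect device-to-device links from them. One signal must then serve all the links. The question is how the benefit of that signal can be divided among them.

A transmitter that knows the state achieves the Gel'fand--Pinsker capacity \cite{GP}, and on the Gaussian channel it loses nothing to the state \cite{Costa}. The same dirty paper coding achieves the private-message capacity region of the MIMO broadcast channel \cite{WSS}. Common messages are harder. Without states, the MIMO problem is solved for two receivers \cite{GN}. With a different state at each receiver it is the carbon copying problem, for which \cite{KELW} gives bounds that meet as the state power tends to infinity and \cite{RS} gives constant-gap results.

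The helper problem for one link was studied in \cite{MK,PZEK,Sun}. Yang, Liang, Shamai and Poor \cite{YLSP} found the sum capacity of one scalar link when the helper also has a message. Duan, Liang, Khisti and Shamai \cite{DLKS} introduced the parallel network. They treated a single-antenna helper with equal gains in the limit of infinite state power, and found parameters for which time sharing is optimal.

The closest work is that of Dikshtein, Duan, Liang and Shamai \cite{DDLS}; see also \cite{DDLS2}. They consider two scalar links with independent states of finite power. Their inner bound combines Marton coding, single-bin dirty paper coding and direct cancellation. Their outer bound credits each receiver with all of the helper's coding power, so it misses the trade-off between the receivers. They conjecture that their trade-off curve is optimal for some parameters, ask for a new converse technique, and name correlated states as the general case.

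Our main contribution is a converse that matches this kind of scheme at finite state power. It holds for any number of links and antennas, for correlated states, and with arbitrary multicast messages from the helper. It requires the state covariance to exceed the threshold \eqref{eq:S}. If each transmitter is also silent or above the threshold \eqref{eq:P}, it gives the whole capacity region. We do not determine the region for weaker states or weaker transmitters.

The proof regards the states as the \emph{messages} of a broadcast channel. An entropy inequality bounds the help given to a receiver by the rate at which the helper's signal describes that receiver's state, plus an error term that measures how far the signal is from Gaussian. We show that this error term can be converted into a rate for an extra, very weak receiver. Power spent on such a receiver is never worthwhile, which removes the error exactly. Revealing part of a Gaussian state is a standard device \cite{KELW,YLSP}. Transportation inequalities were used in Gaussian converses in \cite{PW,YLSP}, and auxiliary receivers were used, in a different way, in \cite{GoN}.

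\section{Notations and Problem Formulation}
Logarithms are natural and $\mathsf C(x)=\frac12\log(1+x)$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm and $\preceq$ for the positive semidefinite order.

In each channel use, Receiver $k\in[1:K]$ observes
\begin{equation}
Y_k=H_kX_0+X_k+S_k+Z_k\in\mathbb R^{r_k}.
\end{equation}
Here $X_0\in\mathbb R^m$ is the input of the helper, $H_k\neq0$ is a fixed matrix, $X_k$ is the input of Transmitter $k$, and $Z_k\sim\N(0,I)$. The stacked state $S=(S_1,\dots,S_K)$ is $\N(0,\Sigma)$. The state and the noises are independent of each other and i.i.d.\ over time.

A code of length $n$ consists of
\begin{itemize}
\item a message $M_k$ of rate $R_k$ for each $k$, and a helper message $M_{\mathcal G}$ of rate $R_{0,\mathcal G}$ for each nonempty $\mathcal G\subseteq[1:K]$. The messages are uniform and independent of each other, the states and the noises. We write $M$ for the collection of all helper messages;
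\item encoders $x_0^n(M,S^n)$ and $x_k^n(M_k)$ satisfying
\[
\frac1n\sum_{i=1}^n\E|X_{0,i}|^2\le P_0,\qquad \frac1n\sum_{i=1}^n\E[X_{k,i}X_{k,i}^T]\preceq P_k,
\]
where $P_0>0$ is a number and $P_1,\dots,P_K$ are positive semidefinite matrices;
\item decoders, where decoder $k$ estimates $M_k$ and all $M_{\mathcal G}$ with $\mathcal G\ni k$ from $Y_k^n$.
\end{itemize}
The capacity region $\mathcal C$ is the closure of the set of rate tuples for which the average probability of error can be made to vanish. The total helper rate demanded by Receiver $k$ is
\[
\tilde R_k=\sum_{\mathcal G\ni k}R_{0,\mathcal G}.
\]
The model of \cite{DDLS} has $K=2$, scalar signals, diagonal $\Sigma$ and no helper messages.

Put
\[
g_k=\|H_k\|^2,\qquad g=\max_kg_k,\qquad \Pi=P_0+\frac1{\min_kg_k},
\]
so that $g\Pi\ge1+gP_0$. Our two conditions are
\begin{gather}
\Sigma\succeq550\,Kg\Pi\,I,\label{eq:S}\\
\text{for each $k$, either}\quad P_k=0\quad\text{or}\quad P_k\succeq1.01\,(1+g_kP_0)\,I.\label{eq:P}
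\end{gather}

\section{Main Results}
\subsection{Outer and Inner Bounds}
A \emph{design} consists of a matrix $B$, $m\times m$ positive semidefinite matrices $\Psi_1,\dots,\Psi_K$ with sum $\Psi$, and a permutation $\pi$ of $[1:K]$, such that
\[
\tr(B\Sigma B^T)+\tr\Psi=P_0 .
\]
The helper sends $BS$ for direct cancellation and adds a coding layer of covariance $\Psi_k$ for each receiver. Layer $k$ is encoded in position $\pi(k)$. Let $L_k=S_k+H_kBS$ be the state that remains after cancellation, and define
\begin{align}
C_k(B,\Psi)&=\cov(L_k)+H_k\Psi H_k^T+I,\nonumber\\
\tau_k(B,\Psi)&=\frac12\log\frac{\det(C_k(B,\Psi)+P_k)}{\det C_k(B,\Psi)},\label{eq:tau}\\
D_k&=\frac12\log\frac{\det\big(I+\sum_{j:\pi(j)\ge\pi(k)}H_k\Psi_jH_k^T\big)}{\det\big(I+\sum_{j:\pi(j)>\pi(k)}H_k\Psi_jH_k^T\big)}.\label{eq:D}
\end{align}
Thus $\tau_k$ is the rate of link $k$ when all interference is treated as noise, and $D_k$ is the usual dirty paper rate. Let $\mathcal D$ be the convex hull of the vectors $(D_k,\tau_k)_{k\le K}$ over all designs. Let $\mathcal R$ be the set of nonnegative rate tuples such that $R_k=0$ whenever $P_k=0$ and, for some point of $\mathcal D$,
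\begin{equation}\label{eq:region}
\tilde R_k\le D_k,\qquad R_k+\tilde R_k\le D_k+\tau_k,\qquad k\in[1:K].
\end{equation}

Under \eqref{eq:S}, cancellation cannot make the states weak. Stack the $H_k$ into $H$ and the $L_k$ into $L=(I+HB)S$. If $\tr(B\Sigma B^T)\le P_0$, then $\|HB\Sigma^{1/2}\|^2\le KgP_0\le Kg\Pi$. Since $\sqrt{550}-1>\sqrt{500}$, it follows that
\begin{equation}\label{eq:Q}
\cov(L)\succeq QI,\qquad Q\triangleq500\,Kg\Pi .
\end{equation}

\begin{proposition}\label{prop:outer}
If \eqref{eq:S} holds, then $\mathcal C\subseteq\mathcal R$ for all $P_1,\dots,P_K$.
\end{proposition}
\begin{IEEEproof}
See Appendix~\ref{app:outer}. For one scalar link this bound is contained in \cite[Theorem 2]{YLSP}, which needs no condition on the state.
\end{IEEEproof}

The main tool is the following inequality. It places no restriction on the dependence between the two summands.

\begin{lemma}\label{lem:main}
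Let $N>0$, $Q\ge250N$, and let $\Lambda$ be a $d\times d$ matrix with $0\prec\Lambda\preceq NI$. Let $T\sim\N(0,QI)$ in $\mathbb R^d$, let $A$ be any jointly distributed vector with $\E|A|^2<\infty$, and let $\tilde Z\sim\N(0,NI)$ be independent of $(T,A)$. Then
\begin{equation}\label{eq:lemma}
D\big(P_{T+A}\,\big\|\,\N(0,QI+\Lambda)\big)\le I(T;A)+\frac13\,D\big(P_{A+\tilde Z}\,\big\|\,\N(0,NI+\Lambda)\big).
\end{equation}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:lemma}.
\end{IEEEproof}

Data processing alone gives \eqref{eq:lemma} with $D(P_A\|\N(0,\Lambda))$ as the last term. That is not enough here, because the output of an optimal broadcast code at a strong receiver can be far from Gaussian. The lemma charges only for the departure from Gaussianity that survives the additional noise $\tilde Z$.

The inner bound is the $K$-link vector form of the scheme of \cite{DDLS}, with bins added for the helper's messages.

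\begin{proposition}\label{prop:inner}
Fix a design. Suppose that for each $k$ either $P_k=0$, or $P_k\succ0$ and
\begin{equation}\label{eq:cond}
C_k(B,\Psi)^{-1}+P_k^{-1}\preceq(1+g_kP_0)^{-1}I .
\end{equation}
Then $\mathcal C$ contains every nonnegative rate tuple that satisfies \eqref{eq:region} for this design and has $R_k=0$ whenever $P_k=0$.
\end{proposition}
\begin{IEEEproof}
See Appendix~\ref{app:inner}.
\end{IEEEproof}

\subsection{Capacity Region Characterization}
\begin{theorem}\label{thm}
If \eqref{eq:S} and \eqref{eq:P} hold, then $\mathcal C=\mathcal R$.
\end{theorem}
\begin{IEEEproof}
Proposition~\ref{prop:outer} is the converse. By \eqref{eq:Q}, every design has $C_k\succeq500(1+g_kP_0)I$. Since $1/500+1/1.01<1$, Proposition~\ref{prop:inner} applies to every design.

It remains to time-share. The scheme in Appendix~\ref{app:inner} delivers a separate index of rate $\tilde R_k$ to each receiver, so each index can be divided among the time slots in its own way. In one slot, $(\tilde R_k,R_k)$ ranges over the polygon with vertices $(0,0)$, $(D_k,0)$, $(D_k,\tau_k)$ and $(0,D_k+\tau_k)$, or over its edge $R_k=0$ if $P_k=0$. These vertices are linear in $(D_k,\tau_k)$. Hence \eqref{eq:region} is achieved for every point of $\mathcal D$.
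\end{IEEEproof}

We first specialize to the channel of \cite{DDLS}. It has gains $\eta_1,\eta_2\ne0$, independent states of powers $Q_1,Q_2$, and no helper messages. For $\rho_1^2+\rho_2^2\le1$ and $\gamma\in[0,1]$, put $P_0'=(1-\rho_1^2-\rho_2^2)P_0$, $\sigma_k^2=\eta_k^2P_0+2\eta_k\rho_k\sqrt{P_0Q_k}+Q_k+1$, and
\[
f_1=\mathsf C\Big(\frac{P_1}{\sigma_1^2}\Big)+\mathsf C\Big(\frac{\eta_1^2\gamma P_0'}{1+\eta_1^2(1-\gamma)P_0'}\Big),\qquad
f_2=\mathsf C\Big(\frac{P_2}{\sigma_2^2}\Big)+\mathsf C\big(\eta_2^2(1-\gamma)P_0'\big).
\]
These are the rate pairs conjectured in \cite{DDLS} to be optimal for some parameters.

\begin{corollary}
Suppose that $\min_kQ_k\ge1100\,(\max_k\eta_k^2)(P_0+1/\min_k\eta_k^2)$ and that $P_k\ge1.01(1+\eta_k^2P_0)$ for $k=1,2$. Then the capacity region is the convex hull of the rectangles $[0,f_1]\times[0,f_2]$ and of those obtained by exchanging the roles of the two links.
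\end{corollary}
\begin{IEEEproof}
In Theorem~\ref{thm}, write $B=(\rho_1\sqrt{P_0/Q_1},\ \rho_2\sqrt{P_0/Q_2})$, $\Psi_1=\gamma P_0'$ and $\Psi_2=(1-\gamma)P_0'$.
\end{IEEEproof}

With all transmitters silent, the model is the MIMO dirty paper broadcast channel with a message for every group of receivers. Let $\mathcal C_{\rm BC}$ be the private-message capacity region of the state-free channel with outputs $H_kX_0+Z_k$ and power $P_0$.

\begin{corollary}\label{cor:multicast}
Suppose that \eqref{eq:S} holds and $P_1=\dots=P_K=0$. Then $(R_{0,\mathcal G})_{\mathcal G}$ lies in the capacity region if and only if
\[
\Big(\sum_{\mathcal G\ni1}R_{0,\mathcal G},\ \dots,\ \sum_{\mathcal G\ni K}R_{0,\mathcal G}\Big)\in\mathcal C_{\rm BC}.
\]
\end{corollary}
\begin{IEEEproof}
Here $\tau_k=0$. By \cite{WSS}, every design has $(D_k)_k\in\mathcal C_{\rm BC}$, and the designs with $B=0$ generate all of $\mathcal C_{\rm BC}$.
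\end{IEEEproof}

So above a finite state power it is exactly optimal to send each receiver its own copy of every message that it wants. In particular, under \eqref{eq:S} the capacity of MIMO carbon copying to $K$ receivers is $\max\{R:(R,\dots,R)\in\mathcal C_{\rm BC}\}$.

\subsection{Examples}
The constant $550$ has not been optimized, but neither condition can be dropped. Take scalar signals and $H_k=1$. Then \eqref{eq:S} reads $\Sigma\succeq550K(1+P_0)I$.

Let $K\ge2$, $\Sigma=qI$ and all $P_k=0$, and let the helper have one message for all receivers. The region $\mathcal R$ allows the rate $\mathsf C(P_0)/K$. As in \cite{KELW,RS}, give power $\epsilon$ to a common layer that every receiver decodes first, and time-share dirty paper codes with the remaining power. This achieves
\[
\mathsf C\Big(\frac{\epsilon}{1+q+P_0-\epsilon}\Big)+\frac1K\,\mathsf C(P_0-\epsilon).
\]
The derivative at $\epsilon=0$ is positive when $q<(K-1)(1+P_0)$, so the conclusion of Theorem~\ref{thm} fails for these $q$. The state threshold therefore has the right order in both $K$ and $P_0$.

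The condition must concern the smallest eigenvalue of $\Sigma$ and not only its diagonal. If all the states are identical, the common rate $\mathsf C(P_0)$ is achievable at every state power.

Finally, if $P_1>0$ then $\mathcal R$ contains a point with $R_1=\mathsf C(P_0)$, while every code has $R_1\le\mathsf C(P_1)$. So $P_1\ge P_0$ is necessary for $\mathcal C=\mathcal R$, compared with $P_1\ge1.01(1+P_0)$ in \eqref{eq:P}.

\section{Conclusion}
Under the explicit conditions \eqref{eq:S} and \eqref{eq:P}, the helper's coding power is shared among the links exactly as it would be shared among the receivers of a MIMO broadcast channel. The correlation of the states enters only through linear cancellation, and codewords common to several receivers bring no gain. The converse holds for all transmitter powers, but it is not tight in general for weak transmitters. The best constant in \eqref{eq:S}, and the capacity region for weak or singular state covariances, are not settled here.

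\appendices
\section{Proof of Lemma~\ref{lem:main}}\label{app:lemma}
We use three standard facts.
\begin{itemize}
\item[(F1)] A random vector $W$ can be coupled with $W^\circ\sim\N(0,I)$ so that $\E|W-W^\circ|^2\le2D(P_W\|\N(0,I))$. This is Talagrand's inequality \cite{Tal}.
\item[(F2)] If $Z\sim\N(0,\Xi)$ is independent of $(W,W^\circ)$, then
$D(P_{W+Z}\|P_{W^\circ+Z})\le\frac12\E[(W-W^\circ)^T\Xi^{-1}(W-W^\circ)]$.
This follows from convexity of relative entropy.
\item[(F3)] If $Z\sim\N(0,I)$ is independent of $W$ and $0\le\eta\le1$, then
$D(P_{\sqrt\eta W+\sqrt{1-\eta}Z}\|\N(0,I))\le\eta D(P_W\|\N(0,I))$.
This is entropy decay along the Ornstein--Uhlenbeck semigroup \cite[Ch.~5]{BGL}. By data processing, it remains true if each coordinate uses its own parameter $\eta_i\le\eta$.
\end{itemize}

After a rotation, $\Lambda$ is diagonal. We write $a\in(0,N]$ for a generic diagonal entry, and coefficients that depend on $a$ act coordinatewise. Under the \emph{reference law}, $A\sim\N(0,\Lambda)$ is independent of $T$. Consider any vector $W$ formed linearly from $(T,A)$ and fresh Gaussian noise. We write $\Delta(W)$ for the relative entropy of its actual law with respect to its reference law, and $\Delta(\cdot|\cdot)$ for the conditional version.

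Assume $I(T;A)<\infty$, since otherwise there is nothing to prove. Put
\[
Y=T+A,\qquad s=I(T;A)-\Delta(Y),\qquad b=10N,
\]
so that $Q\ge25b$. We must show that $s\ge-\frac13\Delta(A+\tilde Z)$.

\textbf{Step 1: splitting $T$.} Using fresh randomness, write $T=T^0+T'+T''$, where the terms are independent Gaussian vectors with variances $Q-2b$, $b$ and $b$. Given $T$, the split is independent of $A$. Define
\[
\hat A_1=A+T',\quad \bar T_1=T^0+T'',\qquad \hat A_2=A+T'+T'',\quad\bar T_2=T^0 .
\]
For $j=1,2$ we have $Y=\bar T_j+\hat A_j$. The vector $\bar T_j$ has its reference law, and under the reference law it is independent of $\hat A_j$. Expanding $\Delta(\bar T_j,\hat A_j)$ in two ways gives
\[
\Delta(Y)+\Delta(\hat A_j|Y)=I(\bar T_j;\hat A_j)+\Delta(\hat A_j).
\]
Since $\bar T_j$ is independent of $T-\bar T_j$,
\[
I(\bar T_j;\hat A_j)+I(\bar T_j;A|\hat A_j)=I(\bar T_j;A,T-\bar T_j)=I(\bar T_j;A|T-\bar T_j)\le I(T;A).
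\]
All these terms are finite, because $\hat A_j$ has a finite second moment and contains independent Gaussian noise. Combining the two displays,
\begin{equation}\label{eq:slack}
\Delta(\hat A_j|Y)+I(\bar T_j;A|\hat A_j)\le s+\Delta(\hat A_j),\qquad j=1,2 .
\end{equation}

\textbf{Step 2: bounding $\Delta(\hat A_j)$.} Let $\tilde T=\bar T_2+Z^*$, where $Z^*\sim\N(0,QI)$ is fresh, and let $\Theta=\Delta(A+\tilde Z,\tilde T)$. The vector $\tilde T$ has its reference law, so
\begin{equation}\label{eq:Theta}
\Theta=\Delta(A+\tilde Z)+I(\tilde T;A+\tilde Z)\le\Delta(A+\tilde Z)+I(\tilde T;A)<\infty .
\end{equation}
Fix $j$, put $\beta=jb$, and let
\[
W=A+\tilde Z+\frac{\beta}{Q-2b}\,\tilde T .
\]
Both $W$ and $\hat A_j$ equal $A+(\beta/Q)T$ plus Gaussian noise independent of $(T,A)$. The reference variance of $\hat A_j$ is $a+\beta$. Using $Q\ge25b$ and $\beta\in\{b,2b\}$, the reference variance of $W$ is at most
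\[
2N+\frac{2Q\beta^2}{(Q-2b)^2}\le\frac b5+\frac{\beta^2}{10b}\le\frac\beta3 .
\]
Thus, under both laws, $\hat A_j$ is distributed as $W$ plus independent Gaussian noise, and this noise at least triples the reference variance. By (F3) and data processing,
\begin{equation}\label{eq:third}
\Delta(\hat A_j)\le\tfrac13\Delta(W)\le\tfrac13\Theta,\qquad j=1,2 .
\end{equation}

\textbf{Step 3: a transportation estimate.} We claim that
\begin{equation}\label{eq:transport}
I(\tilde T;\hat A_2)\le\Delta(\tilde T,\hat A_2)\le2\Delta_1,\qquad\text{where }\Delta_1=\Delta(\hat A_1|Y).
\end{equation}
The first inequality holds because the reference law of the pair is a product. For the second, put
\[
c=\frac{a+b}{Q+a},\qquad \sigma^2=(a+b)(1-c),\qquad t=\frac{\sigma^2}{(1-c)^2},\qquad E=\hat A_1-cY .
\]
Under the reference law, $E$ has variance $\sigma^2$ and is independent of $Y$. Apply (F1) conditionally on $Y$. This gives a centered Gaussian vector $E^\circ$ of variance $\sigma^2$, independent of $Y$, with
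\[
E-E^\circ=\sigma e_2,\qquad\E|e_2|^2\le2\Delta_1 .
\]

Let $Z^\circ$ be fresh Gaussian noise of variance $t$. The identity
\[
\frac{\bar T_1}{1-c}=Y-\frac{E}{1-c}
\]
holds under both laws, and $\bar T_1$ has the same distribution under both. Hence the actual law of $Y-E/(1-c)$ is the reference law of $Y+Z^\circ$. On the other hand, $Y-E^\circ/(1-c)$ has the actual law of $Y+Z^\circ$. These two vectors differ by $\sqrt t\,e_2$. We can therefore generate, from $Y+Z^\circ$ and fresh randomness, a vector $Y^\circ$ that has the reference law of $Y+Z^\circ$ and satisfies
\[
Y+Z^\circ-Y^\circ=\sqrt t\,e_1,\qquad\E|e_1|^2\le2\Delta_1 .
\]
By construction $Y^\circ$ is independent of $E^\circ$. So $(Y^\circ,E^\circ)$ has the reference law of $(Y+Z^\circ,E)$.

Next let $\kappa=b/(Q-b)$. Then $T''=\kappa\bar T_1+Z'$, where $Z'$ is Gaussian of variance $b(1-\kappa)$ and independent of $(Y,E)$. With $c'=(a+2b)/(Q+a)$, in each coordinate
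\begin{equation}\label{eq:pair}
\begin{pmatrix}\tilde T+\hat A_2\\ \hat A_2\end{pmatrix}=vY+wE+\begin{pmatrix}Z^*\\ Z'\end{pmatrix},\qquad v=\begin{pmatrix}1\\c'\end{pmatrix},\quad w=\begin{pmatrix}0\\1-\kappa\end{pmatrix}.
\end{equation}
The noise in \eqref{eq:pair} has covariance $\Xi=\operatorname{diag}(Q,b(1-\kappa))$. From $a\le b/10$ and $Q\ge25b$ we get $\sigma^2\le1.1b$, $t\le1.16b$, $c'\le0.084$ and $\kappa\le1/24$. Hence
\[
t\,v^T\Xi^{-1}v\le0.24^2,\qquad\sigma^2w^T\Xi^{-1}w\le1.05^2 .
\]
In particular $\Xi-t\,vv^T\succeq0.94\,\Xi$. So \eqref{eq:pair} is distributed as $v(Y+Z^\circ)+wE$ plus independent Gaussian noise of covariance at least $0.94\,\Xi$. Replacing $(Y+Z^\circ,E)$ by $(Y^\circ,E^\circ)$ gives its reference law. By (F2) and the triangle inequality,
\[
\Delta(\tilde T,\hat A_2)\le\frac{(0.24+1.05)^2}{2\cdot0.94}\cdot2\Delta_1\le2\Delta_1 ,
\]
which proves \eqref{eq:transport}.

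\textbf{Step 4: combining the estimates.} By the chain rule and data processing,
\[
I(\tilde T;A)\le I(\tilde T;\hat A_2)+I(\bar T_2;A|\hat A_2).
\]
By \eqref{eq:transport}, \eqref{eq:slack} and \eqref{eq:third}, the first term is at most $2(s+\Theta/3)$ and the second is at most $s+\Theta/3$. Substituting into \eqref{eq:Theta} gives
\[
\Theta\le\Delta(A+\tilde Z)+3s+\Theta .
\]
Since $\Theta$ is finite, $s\ge-\frac13\Delta(A+\tilde Z)$. This proves the lemma.

\section{Proof of Proposition~\ref{prop:outer}}\label{app:outer}
Fix weights $\mu_k\ge\nu_k\ge0$ with $\mu=\max_k\mu_k>0$. We show that every achievable tuple satisfies
\begin{equation}\label{eq:goal}
\sum_k\big[(\mu_k-\nu_k)\tilde R_k+\nu_k(R_k+\tilde R_k)\big]\le\max_{\text{designs}}\sum_k(\mu_kD_k+\nu_k\tau_k).
\end{equation}
Since $\mathcal D$ is compact and convex, \eqref{eq:region} then follows from the separating hyperplane theorem. Clearly $R_k=0$ if $P_k=0$. Set
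\[
N_0=2K\Pi,\qquad N=gN_0,
\]
so that the number $Q$ in \eqref{eq:Q} equals $250N$. We drop the superscript $n$ from sequences.

We use the theorem of Weingarten, Steinberg and Shamai \cite{WSS}. Consider the state-free broadcast channel with outputs $H_kX+Z_k$, independent private messages, and average input covariance at most $\Psi$. Its capacity region is the convex hull of the nonnegative vectors dominated by \eqref{eq:D}, over all orders and all splittings $\sum_k\Psi_k=\Psi$. Equality in the splitting costs nothing, since any surplus can be given to the first layer. Thus
\[
F(\Psi)=\max\Big\{\sum_k\mu_kD_k:\ \text{all orders and all splittings of }\Psi\Big\}
\]
is the largest weighted sum rate of that channel. It is continuous, and by time sharing it is concave.

\textbf{Step 1: Fano's inequality.} Given a code, define
\[
B=\Big(\frac1n\sum_i\E[X_{0,i}S_i^T]\Big)\Sigma^{-1},\qquad X_i'=X_{0,i}-BS_i,\qquad\Psi'=\frac1n\sum_i\E[X_i'X_i'^T],
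\]
where $S_i$ here is the stacked state at time $i$. Then $\sum_i\E[X_i'S_i^T]=0$, and so
\[
\tr\Psi'\le p\triangleq P_0-\tr(B\Sigma B^T).
\]
Put
\[
A_k=H_kX'+Z_k,\qquad V_k=L_k+A_k=Y_k-X_k .
\]
The time-averaged second moment of $V_k$ is $C_k=C_k(B,\Psi')$.

In this appendix the reference law makes the letters of $X'$ i.i.d.\ $\N(0,\Psi')$ and independent of everything else. As before, $\Delta$ is relative entropy with respect to it. Define
\[
d_k=\frac1n\Delta(V_k|M)=\frac12\log\det(2\pi eC_k)-\frac1nh(V_k|M).
\]
We have $h(V_k)\le\frac n2\log\det(2\pi eC_k)$. Centering $X_k$, which is independent of $V_k$, also gives $h(Y_k)\le\frac n2\log\det(2\pi e(C_k+P_k))$. By Fano's inequality, with $\epsilon_n\to0$,
\begin{align}
\tilde R_k&\le\tfrac1nI(M;V_k)+\epsilon_n\le d_k+\epsilon_n,\label{eq:fano1}\\
R_k+\tilde R_k&\le\tfrac1n\big[h(Y_k)-h(V_k|M)\big]+\epsilon_n\le d_k+\tau_k(B,\Psi')+\epsilon_n .\label{eq:fano2}
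\end{align}
It therefore suffices to bound $\sum_k[\mu_kd_k+\nu_k\tau_k(B,\Psi')]$ by the right side of \eqref{eq:goal}. If $p=0$, then $X'=0$ and $d_k=0$, and the design with this $B$ and $\Psi=0$ does so. Assume from now on that $p>0$.

\textbf{Step 2: the states as messages.} By \eqref{eq:Q}, we can use fresh randomness to write $L=T+G$ in each letter. Here $T=(T_1,\dots,T_K)\sim\N(0,QI)$, and $G$ is an independent Gaussian vector. Let $\Omega=(G,M)$. Then $T_1,\dots,T_K,\Omega$ are independent. They determine $X'$, because $I+HB$ is invertible by \eqref{eq:Q}. Since $V_k=T_k+A_k+G_k$, data processing gives
\[
nd_k\le\Delta(T_k+A_k,G|M)=\Delta(T_k+A_k|\Omega).
\]

Given $\Omega$, the sequence $T_k$ is still $\N(0,QI)$. The reference covariance of each letter of $A_k$ is $I+H_k\Psi'H_k^T\preceq(1+gP_0)I\preceq NI$. We may therefore apply Lemma~\ref{lem:main} for each value of $\Omega$ and average, which gives
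\[
nd_k\le I(T_k;A_k|\Omega)+\tfrac13\Delta(A_k+\tilde Z|\Omega).
\]
Let $Z_0$ have i.i.d.\ $\N(0,N_0I)$ letters in $\mathbb R^m$. Since $N_0H_kH_k^T\preceq NI$, the sequence $A_k+\tilde Z$ is distributed, given $\Omega$, as $H_k(X'+Z_0)$ plus independent Gaussian noise. The same holds under the reference law. Hence
\begin{equation}\label{eq:dk}
d_k\le\iota_k+\frac\delta3,\qquad\text{where}\quad \iota_k=\frac1nI(T_k;A_k|\Omega),\quad\delta=\frac1n\Delta(X'+Z_0|\Omega)<\infty .
\end{equation}

\textbf{Step 3: an extra receiver.} Add to the state-free broadcast channel a Receiver $0$ with output $X+Z_0$. We claim that the rates
\begin{equation}\label{eq:claim}
\big(\delta,\ (\iota_1-\delta)^+,\dots,(\iota_K-\delta)^+\big)
\end{equation}
lie in its capacity region under the covariance constraint $\Psi'$.

We use the following observation. Suppose an input block of average covariance $\Psi'$ is a function of independent variables $\Omega,W_0,\dots,W_K$. Then every receiver $k$ can simultaneously achieve, per channel use, the conditional mutual information given $\Omega$ between $W_k$ and its output. To see this, treat the block as one letter, use $\Omega$ for coded time sharing, draw independent random codebooks for the $W_k$, and let each receiver treat the other codewords as noise.

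Concatenate $\ell$ independent copies of the system of Step 2. Let $\mathbf X$ be the resulting $m\times n\ell$ matrix of letters of $X'$, and keep the names $\Omega$ and $T_k$ for the concatenated variables. Let $O$ be an independent Haar-distributed orthogonal matrix of order $n\ell$, and transmit $\mathbf XO$. This leaves the average covariance unchanged. Write $\mathbf Y_0=\mathbf XO+\mathbf Z_0$. The noise and the reference law are invariant under $O$, so
\begin{equation}\label{eq:rot}
I(O;\mathbf Y_0|\Omega)=\Delta(\mathbf Y_0|O,\Omega)-\Delta(\mathbf Y_0|\Omega)=n\ell\delta-\Delta(\mathbf Y_0|\Omega).
\end{equation}

We show that the last term is $o(\ell)$. Take $n\ell\ge m$. Given $(\mathbf X,\Omega)$, the matrix $\mathbf XO$ is distributed as $(\mathbf X\mathbf X^T)^{1/2}\Phi$, where $\Phi$ is an independent uniform $m\times n\ell$ matrix with orthonormal rows. Let $\mathbf X^\circ$ be independent of all these, with i.i.d.\ $\N(0,\Psi')$ columns. Then $(\mathbf X^\circ\mathbf X^{\circ T})^{1/2}\Phi$ has the law of $\mathbf X^\circ$. By (F2),
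\[
\Delta(\mathbf Y_0|\Omega)\le\frac{n\ell}{2N_0}\,\E\bigg\|\Big(\frac{\mathbf X\mathbf X^T}{n\ell}\Big)^{1/2}-\Big(\frac{\mathbf X^\circ\mathbf X^{\circ T}}{n\ell}\Big)^{1/2}\bigg\|_F^2 .
\]
Both normalized Gram matrices tend to $\Psi'$ in $L^1$ by the law of large numbers. Their square roots therefore converge in $L^2$, and the expectation tends to zero.

Now use $J$ such blocks. Let $W_0$ be a uniform message that selects $(O_1,\dots,O_J)$ from a code for the memoryless channel $O\mapsto(\mathbf Y_0,\Omega)$. Fix $\epsilon>0$ and take first $\ell$ and then $J$ large. By \eqref{eq:rot} and the channel coding theorem, we can arrange that $H(W_0)\le Jn\ell\delta$ and that the conditional information about $W_0$ at Receiver $0$ is at least $Jn\ell(\delta-\epsilon)$. For $k\ge1$, let $W_k$ be the collection of all copies of $T_k$. Given $W_0$, Receiver $k$ can undo the rotations, and its conditional information about $W_k$ is then $Jn\ell\,\iota_k$. Removing the conditioning on $W_0$ costs at most $H(W_0)$. The observation above now proves the claim.

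Give Receiver $0$ the weight $\mu_0=\frac43\sum_k\mu_k$, and apply the theorem of \cite{WSS} to \eqref{eq:claim}. A layer of covariance $\Psi_0$ gives Receiver $0$ a rate of at most $\tr\Psi_0/(2N_0)$. Deleting that layer can only increase the other dirty paper rates. Also $\mu_0/(2N_0)\le\mu/(3\Pi)$. Together with \eqref{eq:dk}, this shows that for some $0\preceq\Psi_0\preceq\Psi'$,
\begin{equation}\label{eq:virtual}
\sum_k\mu_kd_k\le\mu_0\delta+\sum_k\mu_k(\iota_k-\delta)\le F(\Psi'-\Psi_0)+\frac{\mu}{3\Pi}\tr\Psi_0 .
\end{equation}

\textbf{Step 4: the extra receiver is not worth any power.} The function $C\mapsto\log\det(C+P_k)-\log\det C$ is convex on positive definite matrices \cite{DC}. Hence, for every $\Psi\succeq0$,
\begin{equation}\label{eq:tangent}
\sum_k\nu_k\tau_k(B,\Psi)\ge\sum_k\nu_k\tau_k(B,\Psi')-\tr\big(\Gamma(\Psi-\Psi')\big),
\end{equation}
where
\[
\Gamma=\frac12\sum_k\nu_kH_k^T\big[C_k^{-1}-(C_k+P_k)^{-1}\big]H_k .
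\]
We have $\Gamma\succeq0$, and \eqref{eq:Q} gives $\|\Gamma\|\le K\mu g/(2Q)=\mu/(1000\Pi)$. Define the concave function
\[
\phi(x)=\max\{F(\Psi)-\tr(\Gamma\Psi):\ \Psi\succeq0,\ \tr\Psi\le x\}.
\]
Let $\Psi''$ attain $\phi(p)$, and let $\lambda$ be a supergradient of $\phi$ at $p$.

Choose $k$ with $\mu_k=\mu$, and a unit vector $u$ with $|H_ku|^2=g_k$. To a dirty paper code of covariance $\Psi''$, add a layer of covariance $\epsilon uu^T$ that is encoded first and carries a second message for Receiver $k$. The other layers precode against it and keep their rates. The result is a valid broadcast code, so
\[
F(\Psi''+\epsilon uu^T)\ge F(\Psi'')+\mu\,\mathsf C\Big(\frac{\epsilon g_k}{1+g_kP_0}\Big)\ge F(\Psi'')+\mu\,\mathsf C(\epsilon/\Pi).
\]
Thus, at $\epsilon=0$, the objective defining $\phi$ increases at a rate of at least $\mu/(2\Pi)-\|\Gamma\|\ge\mu/(3\Pi)$. It follows that $\tr\Psi''=p$ and $\lambda\ge\mu/(3\Pi)$.

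By the definitions of $\phi$ and $\lambda$, and because $\Gamma\succeq0$ and $\tr\Psi'\le p$,
\begin{align*}
F(\Psi'-\Psi_0)&\le\tr\big(\Gamma(\Psi'-\Psi_0)\big)+\phi(p)+\lambda(\tr\Psi'-\tr\Psi_0-p)\\
&\le\tr(\Gamma\Psi')+\phi(p)-\lambda\tr\Psi_0 .
\end{align*}
Substituting into \eqref{eq:virtual} gives
\[
\sum_k\mu_kd_k\le F(\Psi'')-\tr\big(\Gamma(\Psi''-\Psi')\big).
\]
Finally, \eqref{eq:tangent} with $\Psi=\Psi''$ yields
\[
\sum_k\big[\mu_kd_k+\nu_k\tau_k(B,\Psi')\big]\le F(\Psi'')+\sum_k\nu_k\tau_k(B,\Psi'').
\]
Since $\tr(B\Sigma B^T)+\tr\Psi''=P_0$, the right side is attained by a design. With \eqref{eq:fano1} and \eqref{eq:fano2}, this proves \eqref{eq:goal} and the proposition.

\section{Proof of Proposition~\ref{prop:inner}}\label{app:inner}
Relabel the links so that $\pi(k)=k$. Let $X_k'\sim\N(0,\Psi_k)$ and $X_k\sim\N(0,P_k)$, $k\in[1:K]$, be independent of each other and of $S$. Put $X_0=BS+\sum_kX_k'$ and $F_k=(S,X_1',\dots,X_{k-1}')$. Then $Y_k=X_k+V_k$ and $V_k=J_k+W_k$, where
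\[
J_k=L_k+H_k\sum_{j<k}X_j',\qquad W_k=H_k\sum_{j\ge k}X_j'+Z_k .
\]
Use Costa's auxiliary variable
\[
U_k=H_kX_k'+\alpha_kJ_k,\qquad\alpha_k=H_k\Psi_kH_k^T\cov(W_k)^{-1}.
\]
If $D_k=0$, then $U_k=0$ and link $k$ achieves $\tau_k$ by treating $V_k$ as noise. For the other links we proceed as follows. Gaussian alphabets and power constraints are handled by the usual quantization and power back-off \cite{EK}.

\textbf{Codebook Generation.} For each $k$, generate $e^{n\tilde R_k}$ bins of $e^{nR_k'}$ sequences $u_k^n$, and $e^{nR_k}$ codewords $x_k^n$. All are drawn independently, with i.i.d.\ letters from the corresponding marginals.

\textbf{Encoding.} The tuple $(M_{\mathcal G})_{\mathcal G\ni k}$ selects a bin for Receiver $k$. For $k=1,\dots,K$ in turn, the helper finds in this bin a sequence $u_k^n$ jointly typical with $f_k^n$. It then draws the sequence of layer $k$ from the law of $X_k'$ given $(U_k,F_k)$. It sends the sum of the layers and $Bs^n$. Transmitter $k$ sends $x_k^n(M_k)$.

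\textbf{Decoding.} Receiver $k$ looks for the unique pair $(u_k^n,x_k^n)$ that is jointly typical with $y_k^n$.

\textbf{Analysis of the probability of error.} By the covering and packing lemmas \cite{EK}, the error probability vanishes if, for every $k$,
\begin{align*}
R_k'&>I(U_k;F_k), & \tilde R_k+R_k'&<I(U_k;Y_k|X_k),\\
R_k&<I(X_k;Y_k|U_k), & R_k+\tilde R_k+R_k'&<I(U_k,X_k;Y_k).
\end{align*}
The two conditions involving $R_k$ are omitted if $P_k=0$. Averaged over the codebooks, the error probability is the same for every choice of bins. So the dependence between the bin indices of different receivers does not matter. The helper's randomness can be fixed together with the codebooks.

It remains to evaluate these conditions. Entropies of $U_k$ are taken on the range of $H_k\Psi_kH_k^T$. The estimation error $E_k=H_kX_k'-\alpha_kW_k$ is independent of $(W_k,F_k,X_k)$, and $U_k=\alpha_kV_k+E_k$. Therefore
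\[
I(U_k;Y_k|X_k)-I(U_k;F_k)=h(U_k|F_k)-h(U_k|V_k)=h(H_kX_k')-h(E_k)=D_k .
\]
Since $I(X_k;Y_k)=\tau_k$, we also have $I(U_k,X_k;Y_k)-I(U_k;F_k)=D_k+\tau_k$. These give the two bounds in \eqref{eq:region}.

Finally, the bound on $R_k$ alone is redundant. By \eqref{eq:cond},
\[
\cov(V_k|Y_k)=(C_k^{-1}+P_k^{-1})^{-1}\succeq(1+g_kP_0)I\succeq\cov(W_k)=\cov(V_k|F_k).
\]
Because $U_k=\alpha_kV_k+E_k$, this implies $\cov(U_k|Y_k)\succeq\cov(U_k|F_k)$, and so $I(U_k;Y_k)\le I(U_k;F_k)$. Hence
\[
I(X_k;Y_k|U_k)=I(U_k,X_k;Y_k)-I(U_k;Y_k)\ge D_k+\tau_k .
\]
Taking the closure proves the proposition.

\end{document}
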